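\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\up}{\mathrm{up}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Truthful, Cost-Covering PTAS for First-Quadrant\\ Complex Demands in Lossless Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the complex-demand knapsack problem, selfish agents with power demands in the first quadrant of the complex plane share one link of bounded apparent power. Yu and Chau gave a truthful $(1/2-\epsilon)$-approximation for it. They asked for an extension to networks, and for payments that cover the cost of generation.

We give a deterministic truthful $(1-\epsilon)$-approximation for first-quadrant demands on single-source radial networks of arbitrary size and depth, in the lossless linearized model of power flow. Every link may have its own capacity, every bus its own voltage limit, and every agent a private finite list of alternative demands. No limit is violated. The running time is $N^{O(1/\epsilon)}$ on inputs of length $N$. If generation has a cost whose unit prices are nondecreasing in the load, the ratio holds for welfare net of that cost, and the payments always cover it. Some such condition on the cost is necessary.
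\end{abstract}

\section{Introduction}\label{sec:intro}

A device in an alternating current (AC) system draws active and reactive power, which together form a complex number. Lines and generators limit the magnitude of the power they carry. When devices are useless unless fully served, choosing whom to serve becomes the \emph{complex-demand knapsack problem} (C-KP). Given demands $d_k$ in the first quadrant and values $v_k$, it asks for a set $S$ of largest value with $|\sum_{k\in S}d_k|\le C$. The generalized problem GC-KP also bounds the real and imaginary parts of the sum. Demands and values are private, so the algorithm has to come with payments that make honest reporting optimal.

C-KP describes one bottleneck, but a distribution grid has many. Such a grid is usually a tree fed from its root. Each link carries the load of all devices below it, and each device lowers the voltage even in branches other than its own. The number of constraints therefore grows with the input. Moreover, power is not free, and an operator will not run a mechanism whose revenue can fall short of its costs. We treat both issues in one problem, the \emph{network knapsack problem} (N-KP).

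\smallskip
\noindent{\bf Related Work\ }
Yu and Chau \cite{YC} gave a truthful $(1/2-\epsilon)$-approximation for C-KP. They listed four further goals: a polynomial-time approximation scheme (PTAS), a monotone algorithm for GC-KP, an extension to networks with link capacities, and \emph{cancellability}, which means that payments cover the generation cost.

The closest later work is by Chau, Elbassioni and Khonji \cite{CEK}. For a single link and no cost, they gave a PTAS. They made it truthful, also for multi-minded agents, when all arguments lie in $[0,\pi/2-\delta]$ for a constant $\delta>0$, and asked whether $\delta$ can be removed. Their mechanism builds on the truthful schemes of Dobzinski and Nisan \cite{DN} for one linear constraint and of Krysta, Telelis and Ventre \cite{KTV} for a fixed number of them.

Networks have been studied without incentives \cite{KCE18}. There is a PTAS for radial networks with a constant number of links \cite{KCE20}, and, under further assumptions, a quasi-polynomial scheme for paths \cite{KEKC}. These works account for line losses, which we do not. Recovering costs is the subject of cost sharing \cite{MS}, and has also been studied in Bayesian settings \cite{FLSS}.

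\smallskip
\noindent{\bf Our Results\ }
We reach all four goals of \cite{YC} with one deterministic mechanism (Corollary~\ref{cor:main}). It is a truthful, individually rational and cancellable PTAS for multi-minded agents with first-quadrant demands. It works on any single-source tree, with capacities on all links and linearized voltage limits at all buses, and for any generation cost with nondecreasing unit prices. The constraints need not be convex, only closed downwards. Demands may have any fixed dimension, which allows a fixed number of time slots. The special case of one link and no cost answers the question of \cite{CEK}.

Section~\ref{sec:alg} presents the algorithm. From \cite{DN} we take the idea of treating a few agents exactly, rounding the others, and rejecting an agent to make room for the rounding error. Doing this separately for each constraint of a large network could reject everybody. We show that one set of rejections, worth an $\epsilon$ fraction of the optimum, serves all constraints at once. This follows from a counting property of radial networks (Lemma~\ref{lem:count}) and the quasi-uniform sampling method of Varadarajan \cite{V} and Chan, Grant, K\"onemann and Sharpe \cite{CGKS}. Section~\ref{sec:mech} gives the payments, and Section~\ref{sec:inapprox} discusses the limits of the result.

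\section{Preliminaries}\label{sec:prelim}

\subsection{The Knapsack Problems}

Demands are vectors in $\mathbb{R}_+^m$ for a fixed $m$, compared coordinatewise. Superscripts denote coordinates. Complex demands in the first quadrant are the case $m=2$.

The network is a tree with root $s$. A node $u$ stands for a bus together with the link that feeds it, and has a coefficient vector $r_u\in\mathbb{R}_+^m$. The link of $s$ comes from the generator. Each agent $k\in K$ is attached to a node, and $K_u$ is the set of agents in the subtree of $u$. An \emph{allocation} $o$ gives a vector $o_k\in\mathbb{R}_+^m$ to each agent. Its \emph{load} $L_u$ and \emph{drop} $W_u$ at $u$ are
\[
L_u=\sum_{k\in K_u}o_k,\qquad W_u^i=\sum_{y}r_y^iL_y^i\quad(i=1,\dots,m),
\]
where $y$ runs over the path from $s$ to $u$, both ends included.

Agents are \emph{multi-minded}. Agent $k$ has a finite list of \emph{bids} $(d,v)\in\mathbb{R}_+^m\times\mathbb{R}_+$, which includes $(0,0)$. Its valuation $t_k(z)$ is the largest $v$ among its bids with $d\le z$. It is \emph{single-minded} if it has just one bid besides $(0,0)$. The problem is
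\[
\mbox{(N-KP)}\qquad \max\ \sum_{k\in K}t_k(o_k)-\lambda(L_s)\cdot L_s
\]
subject to
\[
(L_u,W_u)\in\mathcal{D}_u\quad\mbox{for every node }u,
\]
where
\begin{itemize}
\item $\mathcal{D}_u\subseteq\mathbb{R}_+^{2m}$ contains $0$ and is \emph{down-closed}: if $0\le z'\le z$ and $z\in\mathcal{D}_u$, then $z'\in\mathcal{D}_u$;
\item the vector of \emph{unit prices} $\lambda:\mathbb{R}_+^m\to\mathbb{R}_+^m$ is nondecreasing: $z'\le z$ implies $\lambda(z')\le\lambda(z)$.
\end{itemize}
We call the inner product $\lambda(L_s)\cdot L_s$ the \emph{cost}, and the objective the \emph{welfare}.

For an AC network, take $m=2$, and let $r_u^1,r_u^2$ be the resistance and reactance of the link. In the lossless linearized model of Baran and Wu \cite{BW}, the squared voltage at $u$ is $V_0^2-2(W_u^1+W_u^2)$, where $V_0$ is the generator voltage. A capacity $C_u$ and a minimum voltage $V_u\le V_0$ give the down-closed conditions
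\begin{equation}\label{eq:ac}
(L_u^1)^2+(L_u^2)^2\le C_u^2,\qquad 2(W_u^1+W_u^2)\le V_0^2-V_u^2 .
\end{equation}
C-KP and GC-KP are cases with one node, single-minded agents and $\lambda=0$.

A nonnegative convex cost $g$ of active power with $g(0)=0$ is given by $\lambda(z)=(g(z^1)/z^1,\,0)$, reading $0/0$ as $0$. The cost $|z|^2$ is given by $\lambda(z)=z$. Sums of such costs are also allowed.

We may assume that every internal node has two children and that the leaves are exactly the agents. To arrange this, give each agent its own leaf, split nodes with many children, and fill missing children with dummy agents whose only bid is $(0,0)$. New nodes have $r_u=0$ and no constraint. The size grows by a constant factor. From now on $K=\{1,\dots,n\}$.

Write $u\wedge k$ for the lowest common ancestor of $u$ and $k$, and $R_u$ for the sum of $r_y$ over the path from $s$ to $u$. Exchanging the order of summation gives
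\begin{equation}\label{eq:split}
W_u^i=R_u^iL_u^i+E_u^i,\qquad\mbox{where}\quad E_u^i=\sum_{k\notin K_u}R^i_{u\wedge k}\,o_k^i .
\end{equation}
Thus $E_u$ is the part of the drop caused by agents outside the subtree.

\subsection{Approximation Algorithm}

All input numbers are rational, and $N$ is the input length. We assume that, at rational points, membership in $\mathcal{D}_u$ and the (rational) value of $\lambda$ can be computed in polynomial time.

Lowering $o_k$ to the demand of a bid that attains $t_k(o_k)$ preserves feasibility and does not reduce welfare. Hence the optimum $\OPT\ge0$ is attained. A \emph{$\rho$-approximation} always returns a feasible allocation with welfare at least $\rho\cdot\OPT$. A PTAS is a $(1-\epsilon)$-approximation that takes polynomial time for each fixed $\epsilon\in(0,1)$.

\subsection{Incentive Compatibility}

The network, the locations of the agents and $\lambda$ are public. The bid lists are private, and an agent may report any list. A mechanism maps the reports to an allocation $o$ and payments $p_k$. The utility of agent $k$ is $t_k(o_k)-p_k$, with $t_k$ its true valuation.

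\begin{definition}
A mechanism is \emph{truthful} if the true list maximizes each agent's utility, whatever the others report. It is \emph{individually rational} if the true list always yields nonnegative utility. It is \emph{exact} if each $o_k$ is the demand of a bid reported by $k$. It is \emph{cancellable} if the sum of the payments is always at least the cost.
\end{definition}

\section{Approximation Algorithm for N-KP}\label{sec:alg}

\subsection{Basic Idea}

By \eqref{eq:split}, feasibility at $u$ depends on two sums per coordinate. The sum $L_u$ is built from the leaves upwards, and $E_u$ from the root downwards. Each can take exponentially many values. We overestimate each sum by keeping a constant number of its terms exactly and rounding up the total of the others. The rounding is to a geometric grid, as is usual in approximate dynamic programming \cite{W}.

This leaves polynomially many states per node, so we can optimize exactly over all allocations whose overestimates are feasible. That set of allocations does not depend on the reports, which will give truthfulness.

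\subsection{Approximation Algorithm}

Set $q=\lceil 2^{15}m/\epsilon\rceil$ and $M=4n^2$. Define the grid
\[
G=\{0\}\cup\{j2^e:\ j,e\in\mathbb{Z},\ M\le j<2M\}.
\]
For $z\ge0$, let $\up(z)$ be the least point of $G$ that is at least $z$. This function is nondecreasing, and $z\le\up(z)\le(1+1/M)z$.

\begin{definition}
A \emph{plan} $\Lambda$ specifies, for each coordinate and each node $u$, two sets $I_u,J_u$ of at most $q$ agents each. In each coordinate we require $I_k\subseteq\{k\}$ at every leaf $k$, $J_s=\emptyset$, and
\begin{equation}\label{eq:nest}
I_u\subseteq I_c\cup I_{c'},\qquad J_c\subseteq J_u\cup I_{c'}
\end{equation}
whenever $c,c'$ are the two children of $u$, in either order.
\end{definition}

By induction, $I_u\subseteq K_u$ and $J_u\cap K_u=\emptyset$. These sets name the terms of $L_u$ and $E_u$ that are kept exactly.

Fix an allocation $o$, a plan $\Lambda$ and a coordinate $i$. We write $x_k=o_k^i$ and omit the superscript $i$ elsewhere. Set $a_k=\up(\sum_{j\in\{k\}\setminus I_k}x_j)$ at each leaf $k$, set $b_s=0$, and for $u,c,c'$ as above set
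\begin{align}
a_u&=\up\Big(a_c+a_{c'}+\sum_{k\in(I_c\cup I_{c'})\setminus I_u}x_k\Big),\label{eq:a}\\
b_c&=\up\Big(b_u+R_ua_{c'}+\sum_{k\in(J_u\cup I_{c'})\setminus J_c}R_{c\wedge k}\,x_k\Big).\label{eq:b}
\end{align}
The \emph{estimates} in this coordinate are
\[
\hat L_u=a_u+\sum_{k\in I_u}x_k,\qquad
\hat E_u=b_u+\sum_{k\in J_u}R_{u\wedge k}\,x_k,\qquad
\hat W_u=R_u\hat L_u+\hat E_u .
\]
Taking all coordinates together gives vectors $\hat L_u$ and $\hat W_u$. The \emph{range} $\mathcal{R}$ is the set of pairs $(o,\Lambda)$ with $(\hat L_u,\hat W_u)\in\mathcal{D}_u$ for all $u$. Here $o$ is any allocation, whether or not it consists of reported demands. For valuations $t=(t_k)_{k\in K}$, we maximize
\[
\Phi_t(o,\Lambda)=\sum_{k\in K}\big(t_k(o_k)-\lambda(\hat L_s)\cdot o_k\big)
\]
over $\mathcal{R}$. Note that the estimate only sets the unit prices, which are then charged on the exact load. This matters because the welfare may be far smaller than the cost.

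A \emph{label} of a node $u$ lists, for each coordinate, sets $I_u\subseteq K_u$ and $J_u\subseteq K\setminus K_u$ of size at most $q$, a bid for each of their members, and numbers $a_u,b_u\in G'$. The label of a leaf also \emph{chooses} one bid of its agent. To define $G'$, consider the positive numbers of the form $d^i$ or $R^i_yd^i$, over all reported demands $d$, nodes $y$ and coordinates $i$. Then $G'$ consists of $0$ and the points of $G$ between the smallest of these numbers and $2n$ times the largest. If there are no such numbers, $G'=\{0\}$.

A labeling of the tree is \emph{consistent} if
\begin{itemize}
\item the conditions on a plan hold with the sets read as sets of (agent, bid) pairs, where $\{k\}$ at a leaf stands for $k$ with its chosen bid;
\item the equations defining $a$ and $b$ hold for the demands of the listed bids;
\item $(\hat L_u,\hat W_u)\in\mathcal{D}_u$ at every node.
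\end{itemize}
Each condition involves only one label, or the labels of a node and its children.

\begin{algorithm}[htb]
\caption{${\sf Alg}^{\rm net}$}
\begin{algorithmic}[1]
\FOR{each label of the root}
\STATE Compute $\lambda(\hat L_s)$ from this label
\STATE Give each bid $(d,v)$ the score $v-\lambda(\hat L_s)\cdot d$
\STATE Among consistent labelings with this root label, if there are any, find one whose chosen bids have the largest total score
\ENDFOR
\STATE Output the chosen demands and the plan of the best labeling found
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:approx}
${\sf Alg}^{\rm net}$ runs in time $N^{O(m^2/\epsilon)}$ and returns a maximizer of $\Phi_t$ over $\mathcal{R}$. It is a $(1-\epsilon)$-approximation for N-KP.
\end{theorem}

The proof uses two lemmas about a single coordinate, which we prove afterwards. The first says that the whole rounding error of a sum is at most its largest rounded term. A maximum over the empty set is $0$.

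\begin{lemma}\label{lem:round}
For a fixed plan, all estimates are nondecreasing functions of $x$. Moreover, for every node $u$,
\[
0\le\hat L_u-L_u\le\max_{k\in K_u\setminus I_u}x_k,\qquad
0\le\hat E_u-E_u\le\max_{k\notin K_u\cup J_u}R_{u\wedge k}\,x_k .
\]
If the allocation consists of reported demands, then $a_u,b_u\in G'$.
\end{lemma}

For the second lemma, let $x\in\mathbb{R}_+^K$. Fix a \emph{base order} that lists the agents by nonincreasing $x_k$. Each node $u$ has two \emph{rankings}. Its \emph{inner ranking} lists $K_u$ in base order. Its \emph{outer ranking} lists $K\setminus K_u$ by nonincreasing $R_{u\wedge k}x_k$, with ties broken by the base order.

For $X\subseteq K$, the \emph{head} of a ranking is the set of agents that come before its first member of $X$. If the ranking has no member of $X$, the head is the whole ranking.

\begin{lemma}\label{lem:hit}
For all $x,w\in\mathbb{R}_+^K$ and $\gamma\in(0,1)$, there is a set $X\subseteq K$ with $w(X)\le\gamma\,w(K)$ for which the head of every ranking has at most $2^{15}/\gamma$ agents. Here $w(X)=\sum_{k\in X}w_k$.
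\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
{\bf Running time.} The set $G'$ has $N^{O(1)}$ points, each of polynomial length. So a node has at most $H=N^{O(mq)}$ labels. Line 4 is a dynamic program from the leaves upwards. For each node and label, it stores the best total score of a labeling of the subtree that meets the conditions within the subtree. An entry is computed by trying all pairs of labels of the two children. Over all root labels this takes $O(nH^4)$ polynomial-time steps, which is $N^{O(m^2/\epsilon)}$ time.

\smallskip\noindent
{\bf Maximization over $\mathcal{R}$.} In a consistent labeling, every bid listed for an agent is the bid chosen at its leaf. This follows from \eqref{eq:nest}, by upward induction for the sets $I$ and then downward induction for the sets $J$. A consistent labeling therefore describes a pair in $\mathcal{R}$. Its score is at most the value of $\Phi_t$ at that pair, since $v\le t_k(d)$ for each bid $(d,v)$ of $k$.

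Conversely, take any $(o,\Lambda)\in\mathcal{R}$. For each $k$, choose a bid $(d,v)$ with $d\le o_k$ and $v=t_k(o_k)$, and lower $o_k$ to $d$. By Lemma~\ref{lem:round} no estimate increases. So the pair stays in $\mathcal{R}$ and no unit price increases. The new numbers $a_u,b_u$ lie in $G'$. We obtain a consistent labeling with score at least $\Phi_t(o,\Lambda)$. Hence the output maximizes $\Phi_t$.

\smallskip\noindent
{\bf Feasibility.} By Lemma~\ref{lem:round} and \eqref{eq:split}, $(L_u,W_u)\le(\hat L_u,\hat W_u)$. So for each $(o,\Lambda)\in\mathcal{R}$, the allocation $o$ is feasible and has welfare at least $\Phi_t(o,\Lambda)$.

\smallskip\noindent
{\bf Ratio.} It remains to find a pair in $\mathcal{R}$ with $\Phi_t\ge(1-\epsilon)\OPT$. Let $o^*$ be optimal, mark its loads and drops with a star, and put
\[
w_k=t_k(o_k^*)-\lambda(L_s^*)\cdot o_k^* .
\]
Then $w(K)=\OPT$. Setting $o_k^*$ to $0$ keeps the allocation feasible and raises no unit price, so it leaves welfare at least $\OPT-w_k$. Therefore $w_k\ge0$.

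Apply Lemma~\ref{lem:hit} to each coordinate of $o^*$, with these weights and $\gamma=\epsilon/m$. Let $X$ be the union of the $m$ resulting sets. Then $w(X)\le\epsilon\,\OPT$. Enlarging a set only shortens the heads, so all heads with respect to $X$ have at most $q$ agents.

In each coordinate, let $I_u$ and $J_u$ be the heads of the inner and outer rankings of $u$. We check that this is a plan $\Lambda$. The conditions at the leaves and the root are clear. Let $c,c'$ be the children of $u$.
\begin{itemize}
\item The inner ranking of $u$ is a merge of the inner rankings of $c$ and $c'$.
\item The outer ranking of $c$ is a merge of the outer ranking of $u$ and the inner ranking of $c'$. Indeed, $c\wedge k=u\wedge k$ for $k\notin K_u$, and $c\wedge k=u$ for all $k\in K_{c'}$.
\end{itemize}
An agent in the head of a merge is in the head of the ranking it came from. This gives \eqref{eq:nest}.

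Let $o_k=0$ for $k\in X$, and $o_k=o_k^*$ otherwise. Fix a node $u$ and a coordinate. Let $\mu$ be the largest term of $L_u^*$ that belongs to an agent of $X$, or $0$ if there is none. Then $L_u\le L_u^*-\mu$. By the definition of a head, every term of $L_u$ outside $I_u$ is at most $\mu$. Lemma~\ref{lem:round} now gives
\[
\hat L_u\le L_u+\mu\le L_u^* .
\]
The same argument, applied to the terms of $E_u^*$ and the set $J_u$, gives $\hat E_u\le E_u^*$. Hence $(\hat L_u,\hat W_u)\le(L_u^*,W_u^*)$ at every node, and $(o,\Lambda)\in\mathcal{R}$. Finally, $\lambda(\hat L_s)\le\lambda(L_s^*)$, so
\[
\Phi_t(o,\Lambda)\ge\sum_{k\notin X}w_k\ge(1-\epsilon)\OPT.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The estimates are built from $x$ by sums, nonnegative multiples and the function $\up$, so they are nondecreasing. Define the exact remainders
\[
\alpha_u=\sum_{k\in K_u\setminus I_u}x_k,\qquad
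\beta_u=\sum_{k\notin K_u\cup J_u}R_{u\wedge k}\,x_k .
\]
Then $\hat L_u-L_u=a_u-\alpha_u$ and $\hat E_u-E_u=b_u-\beta_u$.

By \eqref{eq:nest}, the set $K_u\setminus I_u$ is the disjoint union of $K_c\setminus I_c$, $K_{c'}\setminus I_{c'}$ and $(I_c\cup I_{c'})\setminus I_u$. Likewise, $K\setminus(K_c\cup J_c)$ is the disjoint union of $K\setminus(K_u\cup J_u)$, $K_{c'}\setminus I_{c'}$ and $(J_u\cup I_{c'})\setminus J_c$. So $\alpha$ and $\beta$ satisfy \eqref{eq:a}, \eqref{eq:b} and the initial conditions, with $\up$ removed.

A path from the root to a leaf has at most $n$ nodes. Induction upwards, and then downwards, gives
\[
\alpha_u\le a_u\le(1+1/M)^n\alpha_u,\qquad
\beta_u\le b_u\le(1+1/M)^{2n}\beta_u .
\]
Since $(1+1/M)^{2n}\le e^{1/(2n)}\le1+1/n$, the errors are at most $\alpha_u/n$ and $\beta_u/n$. Each remainder has at most $n$ terms, which proves the two bounds. Also, a nonzero $a_u$ or $b_u$ lies between the largest term of its remainder and $2n$ times that term. This proves the last claim.
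\end{proof}

We turn to Lemma~\ref{lem:hit}. For $Y\subseteq K$ and an integer $h\ge1$, an \emph{$h$-prefix of $Y$} is the set of the first $h$ members of $Y$ in some ranking that contains at least $h$ of them. The key fact is that their number does not depend on the size of the network.

\begin{lemma}\label{lem:count}
Every $Y\subseteq K$ has at most $4h|Y|$ distinct $h$-prefixes.
\end{lemma}

\begin{proof}
Assume $Y\ne\emptyset$. Any two sets of the form $Y\cap K_y$ are nested or disjoint, so at most $2|Y|-1$ distinct ones are nonempty.

Given a node $u$, let $y$ be its lowest ancestor, possibly $u$ itself, for which $Z=Y\cap K_y$ is nonempty. For $k\in Y\setminus Z$ and any $j\in Z$ we have $u\wedge k=y\wedge k=j\wedge k$. So the order of $Y\setminus Z$ in the outer ranking of $u$ is determined by $Z$.

If $y=u$, this ranking contains no member of $Z$. If $y\neq u$, the child of $y$ towards $u$ has no member of $Y$ in its subtree. Then $u\wedge j=y$ for all $j\in Z$, so the ranking lists $Z$ in base order.

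In both cases, the $h$-prefix from the outer ranking of $u$ consists of the first $h'$ members of $Z$ in base order and the first $h-h'$ members of $Y\setminus Z$, for some $0\le h'\le h$. It is thus determined by $Z$ and $h'$. A prefix from an inner ranking has the same form, with $h'=h$. The total is at most $(2|Y|-1)(h+1)\le4h|Y|$.
\end{proof}

What remains is the sampling argument of \cite{V,CGKS}. We give it in full, with explicit constants.

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
We first assign each $h$-prefix of a set $Y$ to one of its members, its \emph{owner}, so that no agent owns more than $4h^2$ prefixes. Start with $Y'=Y$. An $h$-prefix of $Y$ that lies inside $Y'$ is also an $h$-prefix of $Y'$. By Lemma~\ref{lem:count} there are at most $4h|Y'|$ of these, each of size $h$. So some agent of $Y'$ belongs to at most $4h^2$ of them. Make it their owner, delete it from $Y'$, and repeat.

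Let $f(h)\in[0,1]$ be the least number such that every $Y\subseteq K$ has a subset of weight at most $f(h)\,w(Y)$ that meets all $h$-prefixes of $Y$. We claim that for $1\le h'\le h$,
\begin{equation}\label{eq:rec}
f(h)\le\tfrac14f(h')+4h^2\Pr[\mathrm{Bin}(h,\tfrac14)<h'] .
\end{equation}
Given $Y$, form a sample $U$ by keeping each member independently with probability $1/4$. Take a subset of $U$ of weight at most $f(h')\,w(U)$ that meets all $h'$-prefixes of $U$. An $h$-prefix of $Y$ with at least $h'$ sampled members contains an $h'$-prefix of $U$, so it is met. For every other $h$-prefix of $Y$, add its owner. By the union bound, a given agent is added with probability at most the last term of \eqref{eq:rec}. The expected total weight is therefore at most $w(Y)$ times the right side of \eqref{eq:rec}. Some outcome is no heavier, which proves the claim.

Let $h_\ell=2^{11}(2\cdot4^\ell-3^\ell)$ for $\ell\ge0$. Then
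\[
h_{\ell+1}/4-h_\ell=2^9\,3^\ell,\qquad h_{\ell+1}\le2^{14}4^\ell .
\]
Hoeffding's inequality \cite{H} states that $\Pr[\mathrm{Bin}(h,\frac14)\le h/4-z]\le e^{-2z^2/h}$ for $z\ge0$. It gives
\[
\Pr[\mathrm{Bin}(h_{\ell+1},\tfrac14)<h_\ell]\le e^{-32(9/4)^\ell}\le e^{-32(\ell+1)}\le2^{-46(\ell+1)} .
\]
Since $4^{\ell+1}\cdot4h_{\ell+1}^2\le2^{32+6\ell}$, inequality \eqref{eq:rec} yields
\[
4^{\ell+1}f(h_{\ell+1})\le4^\ell f(h_\ell)+2^{-14-40\ell} .
\]
Summing from $f(h_0)\le1$, we get $f(h_\ell)\le2\cdot4^{-\ell}$ for all $\ell$.

Choose the least $\ell$ with $2\cdot4^{-\ell}\le\gamma$. Then $4^\ell<8/\gamma$, so $h_\ell\le2^{12}4^\ell<2^{15}/\gamma$. There is a set $X$ of weight at most $\gamma\,w(K)$ that meets all $h_\ell$-prefixes of $K$. Every head then has fewer than $h_\ell$ agents.
\end{proof}

Randomness is used only to show that $X$ exists. The algorithm is deterministic.

\section{Truthful and Cancellable Mechanism for N-KP}\label{sec:mech}

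\subsection{Basic Idea}

The range $\mathcal{R}$ and the unit prices attached to its pairs depend only on public data. Exact maximization over such a range can be made truthful by Vickrey--Clarke--Groves payments; this is the maximal-in-range principle \cite{NR}.

Our range has a further property. Removing an agent while keeping the plan stays within the range and raises no unit price. As a result, each agent pays at least the unit prices on the power it receives, and these amounts together cover the cost.

\subsection{The Mechanism}

Let $t$ be the reported valuations, and let $(o,\Lambda)$ be the output of ${\sf Alg}^{\rm net}$. Write $t^{-k}$ for $t$ with $t_k$ replaced by the zero valuation, on the same tree. The mechanism allocates $o$ and charges
\[
p_k=\max_{\mathcal{R}}\Phi_{t^{-k}}-\Phi_{t^{-k}}(o,\Lambda).
\]
By Theorem~\ref{thm:approx}, the payments take $n$ further runs of the algorithm.

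\begin{theorem}\label{thm:ic}
This mechanism is exact, truthful, individually rational and cancellable. Its payments are nonnegative.
\end{theorem}

\begin{proof}
Exactness holds by construction. Fix the reports of all agents but $k$, and let $t$ consist of these and the true valuation of $k$. If the report of $k$ leads to the pair $(o,\Lambda)\in\mathcal{R}$, its utility is
\[
t_k(o_k)-p_k=\Phi_t(o,\Lambda)-\max_{\mathcal{R}}\Phi_{t^{-k}} .
\]
The second term does not depend on the report of $k$. By Theorem~\ref{thm:approx}, the true report maximizes the first term over $\mathcal{R}$. So the mechanism is truthful. Since $\Phi_t\ge\Phi_{t^{-k}}$ everywhere, the utility of the true report is nonnegative.

Now take arbitrary reports $t$, with output $(o,\Lambda)$ and root estimate $\hat L_s$. Let $o'$ be $o$ with $o_k$ set to $0$. By Lemma~\ref{lem:round}, $(o',\Lambda)\in\mathcal{R}$, and its unit prices are at most $\lambda(\hat L_s)$. Hence
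\[
p_k\ge\Phi_{t^{-k}}(o',\Lambda)-\Phi_{t^{-k}}(o,\Lambda)\ge\lambda(\hat L_s)\cdot o_k\ge0 .
\]
A dummy agent pays $0$, because for it $t^{-k}=t$. Summing over the agents gives
\[
\sum_kp_k\ge\lambda(\hat L_s)\cdot L_s\ge\lambda(L_s)\cdot L_s.\qedhere
\]
\end{proof}

Theorems~\ref{thm:approx} and~\ref{thm:ic} together give our main result.

\begin{corollary}\label{cor:main}
For every $\epsilon\in(0,1)$, N-KP with multi-minded agents has a deterministic $(1-\epsilon)$-approximation mechanism that is exact, truthful, individually rational and cancellable, and runs in time $N^{O(m^2/\epsilon)}$.

In particular, time $N^{O(1/\epsilon)}$ suffices for first-quadrant complex demands on any single-source tree with the limits \eqref{eq:ac} and nondecreasing unit prices. It also suffices for C-KP and GC-KP.
\end{corollary}

For single-minded agents, the algorithm can also be made monotone in the sense of \cite{YC}: a selected agent stays selected if its demand falls and its value rises. Break ties in favor of the selected set $S$ with the largest $\sum_{k\in S}2^k$. This quantity is additive, so the dynamic program can carry it. Such a change in the bid of $k$ leaves the best score of each set without $k$ unchanged. By Lemma~\ref{lem:round}, it does not lower the best score of any set with $k$. The former winning set therefore still beats every set without $k$.

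\section{Inapproximability}\label{sec:inapprox}

Known results limit how far Corollary~\ref{cor:main} can be improved. Unless P $=$ NP, the running time cannot be polynomial in $N$ and $1/\epsilon$, even for C-KP \cite{W,YC}. The two-dimensional knapsack problem is also a special case of N-KP. Under the exponential time hypothesis, it has no scheme with running time $n^{o(1/\epsilon)}$ \cite{JLL}. If demands of unrestricted magnitude may span an angle above $\pi/2$, then no constant ratio is achievable even on one link, unless P $=$ NP \cite[Theorem 4.1]{CEK}.

The condition on the cost cannot be dropped either, or replaced by convexity. The reason is the familiar conflict between efficiency and budget balance under economies of scale \cite{MS}. Here it arises from a difference in phase.

\begin{theorem}
Suppose that the cost of the total complex load $z$ is $|z|$. For no $\rho>0$ is there a deterministic $\rho$-approximation mechanism that is truthful, individually rational and cancellable. This holds for two single-minded agents and no constraints, regardless of running time.
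\end{theorem}

\begin{proof}
Let the demands be $1$ and $\mathbf{i}$, and let the values satisfy $v_1,v_2<1$ and $v_1+v_2>\sqrt2$. Satisfying one agent costs at least $1$, and the least cost of satisfying both is $\sqrt2$. So the optimum is positive, and the mechanism must satisfy both agents.

Take $v_1=v_2=0.9$. Either agent could report the value $0.6$ and still be satisfied. By individual rationality it would then pay at most $0.6$. By truthfulness it also pays at most $0.6$ when it is honest. The revenue is thus at most $1.2<\sqrt2$, which does not cover the cost.
\end{proof}

\section{Conclusions and Future Work}

For first-quadrant demands, the truthful $(1/2-\epsilon)$-approximation on one link extends to a truthful PTAS on every lossless single-source tree. The same mechanism respects voltage limits and, when unit prices are nondecreasing, pays for the power it allocates.

The constant in our exponent is large, and we have not tried to reduce it. Two questions remain beyond our analysis. One is whether a truthful PTAS exists under the nonlinear power flow equations with losses, where loads are no longer sums of separate terms. The other concerns meshed networks and multiple generators, where removing a demand can increase the flow on a link.

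\end{document}
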